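\documentclass[draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\bW}{\boldsymbol{W}}
\newcommand{\bq}{\boldsymbol{q}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\calY}{\mathcal{Y}}
\newcommand{\calE}{\mathcal{E}}

\begin{document}
\title{Ratio List Decoding by Resampling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Somekh-Baruch's ratio list decoding theorem says that, for a channel whose capacity $C$ equals the upper limit of its normalized maximal mutual information, $C$ is the threshold for the exponent of the ratio between the number of messages and the list size. We derive both the converse and the direct part from one elementary lemma: resampling a code of ratio $r$ produces a code of ratio $r'$, with any number $M'\geq r'$ of messages, and raises the probability of failure by at most $2r'/r$. The lemma is a single application of Markov's inequality. The only other tool is the classical weak converse for ordinary codes.

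The same lemma treats general channels, and mismatched decoders that count ties as errors, without any capacity formula. In these settings the ratio-capacity equals the corresponding ordinary capacity if the exponent is defined by a lower limit, and the corresponding optimistic capacity if it is defined by an upper limit. The latter corrects the original statements for general channels.
\end{abstract}

\section{Introduction}
A list decoder may name several messages, and it succeeds if the transmitted message is one of them. The notion is due to Elias \cite{Elias} and Wozencraft \cite{Wozencraft}. With $M$ messages and lists of size $L$, the importance of the ratio $M/L$ has been clear since the work of Shannon, Gallager and Berlekamp \cite{SGB}. For memoryless channels, Nishimura \cite{Nishimura} proved that the exponent of this ratio cannot exceed the capacity $C$. Hayashi \cite{Hayashi} simplified that proof, and noted that repeating codewords attains $C$ for every sequence of list sizes.

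Somekh-Baruch \cite{SB} studied a broader model, called ratio list decoding. The channel may have memory, the encoder may be stochastic, and the list size may be random. The number of messages $M_n$ may grow arbitrarily fast with the block length $n$. With high probability, the list must contain the transmitted message and have at most $M_n/r(M_n,n)$ entries. Let $\rho_r$ be the upper limit of $\frac1n\log r(M_n,n)$. The main theorem \cite[Theorem 1]{SB} states that such codes exist if $0<\rho_r<C$, and that they do not exist if $\rho_r>C$ and $C$ is given by the mutual information formula (\ref{eq:cond}) below.

The arguments in \cite{SB} are of four kinds. The converse uses a Fano-type inequality for lists, and the direct part uses repetition of codewords. The extension to general channels adapts the information-spectrum converse of Verd\'u and Han and invokes their capacity formula \cite{VH}. The extension to mismatched decoding invokes the general formula for the mismatch capacity \cite{SBformula}.

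The shortest earlier approach to the converse that we know of is by hypothesis testing \cite{Hayashi}, \cite[Proposition 3]{TanMoulin}; see also \cite{SasonVerdu}. It observes that a message independent of the channel output lies in the list with probability at most $L/M$, and deduces a bound on $M/L$ in terms of a divergence or a testing error. This approach still needs a separate direct part. For general channels it also needs a capacity formula, to pass from the resulting bound back to $C$.

We use the same observation to build a code. Draw $M'$ messages at random from a given code, use their codewords, and keep the old decoder. An ordinary code is the special case in which the ratio equals the number of messages. Resampling a list code into an ordinary code therefore proves the converse, and resampling an ordinary code into a list code proves the direct part. Since codes are compared directly with codes, one short lemma replaces all four arguments above. The comparison also shows that the general-channel and mismatched converses of \cite{SB}, which are stated with an upper limit, hold exactly when the relevant capacity coincides with its optimistic version.

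The ingredients of the lemma are old. When the new code is an ordinary one, the calculation is Shannon's random coding argument \cite{Shannon}, with the old list in place of the set of typical inputs. Ahlswede and Dueck \cite{AD} extracted good subcodes from bad codes. Random subcodes were used to shorten lists for adversarial channels by Sarwate and Gastpar \cite{SG} and by Rudra and Wootters \cite{RW}. Kocak and Erkip \cite{KE} used a random permutation to reduce another list problem to list decoding. For finite alphabets and an arbitrary metric, Elkayam and Feder \cite{EF} showed that the list size acts as a rate offset in both achievability and converse bounds, expressed through the law of the pairwise error probability. Our contribution is to dispense with such intermediate quantities, and to notice that one construction then proves both directions.

Section \ref{sec:def} fixes the model. Section \ref{sec:main} proves the main theorem and treats general channels. Section \ref{sec:mis} deals with mismatched decoding, and Section \ref{sec:disc} concludes.

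\section{Problem Formulation and Definitions}\label{sec:def}
Logarithms are natural, and $[M]=\{1,\dots,M\}$. A channel $\bW=\{W^{(n)}\}_{n\geq1}$ is any sequence of transition kernels from $\calX^n$ to $\calY^n$. The alphabets are arbitrary, and all maps are assumed measurable.

A code of block length $n$ with $M$ messages consists of a possibly stochastic encoder from $[M]$ to $\calX^n$ and a decoder that assigns a list $L(y^n)\subseteq[M]$ to each $y^n\in\calY^n$. The message $S$ is uniform on $[M]$, and $X^n$ and $Y^n$ denote the channel input and output.

\begin{definition}
Let $1\leq r\leq M$ be real. A code succeeds at ratio $r$ when
\begin{equation}\label{eq:success}
S\in L(Y^n)\quad\text{and}\quad |L(Y^n)|\leq M/r,
\end{equation}
and it fails otherwise. The infimum of the probability of failure over all codes of block length $n$ with $M$ messages is denoted $\delta_n(M,r)$.
\end{definition}

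\begin{definition}
A ratio function is a function satisfying $1\leq r(M,n)\leq M$. Given positive integers $\{M_n\}$, write $r_n=r(M_n,n)$ and
\[
\rho_r=\limsup_{n\to\infty}\frac1n\log r_n,\qquad
\underline{\rho}_r=\liminf_{n\to\infty}\frac1n\log r_n .
\]
The sequence $\{M_n\}$ is feasible for $r$ if $\delta_n(M_n,r_n)\to0$. The ratio-capacity $\rho_{\sup}(\bW)$ is the supremum of $\rho_r$ over all ratio functions and their feasible sequences. The supremum of $\underline{\rho}_r$ is denoted $\underline{\rho}_{\sup}(\bW)$.
\end{definition}

In \cite{SB}, feasibility requires that both $\epsilon_n=\Pr(S\notin L(Y^n))$ and $\zeta_n=\Pr(|L(Y^n)|>M_n/r_n)$ vanish. This is the same requirement, because the probability of failure lies between $\max\{\epsilon_n,\zeta_n\}$ and $\epsilon_n+\zeta_n$.

An ordinary code has a deterministic encoder and a decoder that outputs one message. If it has $K$ messages, its average error probability is its probability of failure at ratio $K$. Conversely, any code with $K$ messages succeeds at ratio $K$ only if $L(Y^n)=\{S\}$. If its encoder is deterministic, it thus yields an ordinary code whose error probability is at most that probability of failure.

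\begin{definition}\label{def:cap}
For $R\geq0$, let $K_n=\lceil e^{nR}\rceil$, and let $\calE_n(R)$ be the infimum of the average error probability of ordinary codes of block length $n$ with $K_n$ messages. The capacity \cite{VH} and the optimistic capacity \cite{CA} are
\[
C=\sup\Big\{R\geq0:\lim_{n\to\infty}\calE_n(R)=0\Big\},\qquad
\overline{C}=\sup\Big\{R\geq0:\liminf_{n\to\infty}\calE_n(R)=0\Big\}.
\]
\end{definition}

\section{Converse and Direct Results by Resampling}\label{sec:main}
Let $I_n$ be the supremum of $I(X^n;Y^n)$ over all input distributions for $W^{(n)}$. The converse part of the main theorem concerns channels for which
\begin{equation}\label{eq:cond}
C=\limsup_{n\to\infty}\frac{I_n}{n}.
\end{equation}

\begin{theorem}[Somekh-Baruch {\cite[Theorem 1]{SB}}]\label{th:main}
Fix a channel, positive integers $\{M_n\}$ and a ratio function $r$.

(i) Converse part: If (\ref{eq:cond}) holds and $\{M_n\}$ is feasible for $r$, then $\rho_r\leq C$.

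(ii) Direct part: If $\rho_r<C$, then $\{M_n\}$ is feasible for $r$.
\end{theorem}

The additional assumption $\rho_r>0$, made in \cite{SB} for part (ii), is not needed. Part (i), together with ordinary codes and the choice $r(M,n)=M$, gives the ratio-capacity.

\begin{corollary}
If (\ref{eq:cond}) holds, then $\rho_{\sup}(\bW)=C$.
\end{corollary}

\subsection{The Resampling Lemma}
In the following lemma, $M'$ may be smaller or larger than $M$.

\begin{lemma}\label{lm:resample}
Fix $W^{(n)}$, and let $1\leq r\leq M$ and $1\leq r'\leq M'$, with $M,M'$ integers. Suppose that a code with $M$ messages fails at ratio $r$ with probability $\delta$. Then some code with $M'$ messages and a deterministic encoder fails at ratio $r'$ with probability at most
\[
\delta+\frac{2r'}{r}.
\]
\end{lemma}

\begin{proof}
Draw independent copies $(S_i,X_i^n)$, $i\in[M']$, of the pair $(S,X^n)$ of the given code. The new code sends $X_i^n$ for message $i$, and its list is
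\[
L'(y^n)=\{j\in[M']:\ S_j\in L(y^n)\}.
\]
Suppose that $i$ is sent and $\tilde Y^n$ is received. The pair $(S_i,\tilde Y^n)$ has the law of $(S,Y^n)$, so it satisfies (\ref{eq:success}) with probability $1-\delta$. Condition on any value of this pair that satisfies (\ref{eq:success}). Then $i\in L'(\tilde Y^n)$. Each $S_j$ with $j\neq i$ is still uniform on $[M]$, so it lies in $L(\tilde Y^n)$ with probability at most $1/r$. The number $N$ of wrong messages in $L'(\tilde Y^n)$ therefore has mean at most $M'/r$.

The new code now fails only if $1+N>M'/r'$, which forces $N\geq\lfloor M'/r'\rfloor\geq M'/(2r')$. By Markov's inequality, this has conditional probability at most $2r'/r$. Hence the probability of failure, averaged over the draw, is at most $\delta+2r'/r$, and some draw does at least as well as the average.
\end{proof}

\subsection{Proof of the Converse Part of Theorem \ref{th:main}}
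\begin{proof}
We may assume that $\rho_r>0$. Let $0<R<\rho_r$. Lemma \ref{lm:resample}, applied from $(M_n,r_n)$ to $(K_n,K_n)$, gives
\begin{equation}\label{eq:converse}
\calE_n(R)\leq\delta_n(M_n,r_n)+\frac{2K_n}{r_n}.
\end{equation}
The right side tends to zero along a subsequence on which $\frac1n\log r_n\to\rho_r$. The classical weak converse\footnote{For an ordinary code with $K_n$ messages and error probability $p$, the data processing and Fano inequalities \cite[Ch.~2]{CT} give $\log K_n=I(S;Y^n)+H(S|Y^n)\leq I_n+\log2+p\log K_n$.} states that $(1-\calE_n(R))\,nR\leq I_n+\log2$. Along that subsequence it yields $R\leq\limsup_n I_n/n=C$. Now let $R\uparrow\rho_r$.
\end{proof}

\subsection{Proof of the Direct Part of Theorem \ref{th:main}}
\begin{proof}
By the definition of $C$, there is $R>\rho_r$ with $\calE_n(R)\to0$. Lemma \ref{lm:resample}, applied from $(K_n,K_n)$ to $(M_n,r_n)$, gives
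\begin{equation}\label{eq:direct}
\delta_n(M_n,r_n)\leq\calE_n(R)+\frac{2r_n}{K_n},
\end{equation}
and both terms on the right tend to zero.
\end{proof}

This completes the proof of the main theorem.

\subsection{An Extension to General Channels}
Inequality (\ref{eq:converse}) holds for every channel. Mutual information entered only because it appears in hypothesis (\ref{eq:cond}), and omitting that step gives the general converse.

\begin{theorem}\label{th:general}
Let $\bW$ be any channel, and suppose that either

(a) $\{M_n\}$ is feasible for the ratio function $r$, or

(b) there are codes with $M_n$ messages and decoders $L_n$ such that $\Pr(S\notin L_n(Y^n))\to0$ and $\mathbb{E}|L_n(Y^n)|=O(M_n/r_n)$.

\noindent Then $\underline{\rho}_r\leq C$ and $\rho_r\leq\overline{C}$.
\end{theorem}

\begin{proof}
(a) By (\ref{eq:converse}), $\calE_n(R)$ tends to zero if $0\leq R<\underline{\rho}_r$, and it does so along a subsequence if $0\leq R<\rho_r$. Both claims follow from Definition \ref{def:cap}.

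(b) Put $\tilde r_n=\max\{1,r_n/n\}$, which has the same upper and lower exponents as $r_n$. The probability that $|L_n(Y^n)|>M_n/\tilde r_n$ is zero when $\tilde r_n=1$, and otherwise it is $O(1/n)$ by Markov's inequality. So (a) applies to $\tilde r_n$.
\end{proof}

\begin{corollary}\label{cr:general}
For every channel, $\underline{\rho}_{\sup}(\bW)=C$ and $\rho_{\sup}(\bW)=\overline{C}$.
\end{corollary}

\begin{proof}
Theorem \ref{th:general} gives the upper bounds. For the lower bounds, suppose that $\calE_n(R)\to0$ along an infinite set $A$ of block lengths. Take $r(M,n)=M$, with $M_n=K_n$ for $n\in A$ and $M_n=1$ otherwise. This sequence is feasible and has $\rho_r=R$. If $A=\mathbb{N}$, it also has $\underline{\rho}_r=R$.
\end{proof}

Theorem 3 and Corollary 4 of \cite{SB} assert that $\rho_r\leq C$ and $\rho_{\sup}(\bW)=C$ for every channel, with the upper limit in $\rho_r$. By the results just proved, these assertions are true precisely for the channels with $\overline{C}=C$. Not every channel has this property.

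\begin{example}\label{ex}
Let $\calX=\calY=\{0,1\}$. Let $W^{(n)}$ be noiseless for even $n$, and let it always output the zero word for odd $n$. For odd $n$ we have $\calE_n(R)=1-1/K_n$, so $C=0$. Take $r(M,n)=M$, with $M_n=2^n$ for even $n$ and $M_n=1$ for odd $n$. This sequence is feasible with no errors at all, yet $\rho_r=\log2$.
\end{example}

\section{Mismatched List Decoding}\label{sec:mis}
Let $\bq=\{q_n\}$ be a sequence of metrics $q_n:\calX^n\times\calY^n\to\mathbb{R}$. Encoders $m\mapsto x^n(m)$ are now deterministic, and codewords may repeat. The ordinary mismatched decoder is correct when $S$ is the unique maximizer of $q_n(x^n(m),Y^n)$. Using this decoder in Definition \ref{def:cap} defines the mismatch capacity $C_{\bq}$ and its optimistic version $\overline{C}_{\bq}$.

\begin{definition}
A code with a deterministic encoder is a $\bq$-code if, for every $y^n$,
\begin{equation}\label{eq:qcode}
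q_n(x^n(m),y^n)>q_n(x^n(m'),y^n)\quad\text{whenever } m\in L(y^n)\text{ and } m'\notin L(y^n).
\end{equation}
A sequence $\{M_n\}$ is $\bq$-feasible for $r$ if it is feasible using only $\bq$-codes.
\end{definition}

The strict inequality forbids the decoder to split a tie. The decoding rule in \cite{SB} is written with a weak inequality, but the converse there counts ties against the decoder, as we do. This convention is needed: under a weak inequality a constant metric would permit every list decoder, although its mismatch capacity is zero.

\begin{theorem}\label{th:mis}
Fix any channel and any metric sequence $\bq$, with ties treated as in (\ref{eq:qcode}).

(i) Converse part: If $\{M_n\}$ is $\bq$-feasible for $r$, then $\underline{\rho}_r\leq C_{\bq}$ and $\rho_r\leq\overline{C}_{\bq}$.

(ii) Direct part: If $\rho_r<C_{\bq}$, then $\{M_n\}$ is $\bq$-feasible for $r$.

\noindent Moreover, the suprema of $\underline{\rho}_r$ and $\rho_r$ over all ratio functions and their $\bq$-feasible sequences are $C_{\bq}$ and $\overline{C}_{\bq}$, respectively.
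\end{theorem}

\begin{proof}
The construction in Lemma \ref{lm:resample} turns a $\bq$-code into a $\bq$-code. Indeed, the new message $i$ has codeword $x^n(S_i)$, and it is listed exactly when $S_i$ is, so (\ref{eq:qcode}) is inherited.

Next, if a $\bq$-code with $K$ messages succeeds at ratio $K$, then $S$ is the unique maximizer of the metric. Conversely, listing all maximizers defines a $\bq$-code that succeeds at ratio $K$ whenever $S$ is the unique maximizer.

Consequently (\ref{eq:converse}) and (\ref{eq:direct}) hold with $\delta_n$ restricted to $\bq$-codes and with $\calE_n$ defined by the mismatched decoder. The proofs of Theorem \ref{th:general}(a), Theorem \ref{th:main}(ii) and Corollary \ref{cr:general} now apply unchanged.
\end{proof}

This proves \cite[Theorem 4]{SB}, with the tie convention above, whenever $\overline{C}_{\bq}=C_{\bq}$. It also shows that the converse part of that theorem fails otherwise, as it does in Example \ref{ex} with $q_n(x^n,y^n)=1\{x^n=y^n\}$.

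\section{Summary and Discussion}\label{sec:disc}
The ratio list decoding theorem rests on a fact that involves no information measure. If reliable codes exist at ratios $r_n$, then they exist at all ratios $r_n'\geq1$ with $r_n'=o(r_n)$, for any numbers of messages $M_n'\geq r_n'$. The converse and the direct part are the two cases in which one of the code sequences is ordinary. Resampling removes the randomness of the encoder and respects the order defined by a metric, so stochastic encoding and mismatched decoding need no further idea.

The method has an additive loss of $2r'/r$, so it does not replace finer results such as the exponential strong converse for memoryless channels \cite{Hayashi}. Nor have we used or reproved the auxiliary inequality $(1-\epsilon_n)(1-\zeta_n)\log r_n\leq I(X^n;Y^n)+1$ of \cite[Theorem 2]{SB}, which does not hold in that form. To see this, let the output be a fair coin independent of the input, let the list be $[M]$ on heads and $\{1\}$ on tails, and take $r_n=M\geq2$. Then $\epsilon_n<1/2$ and $\zeta_n=1/2$, and the inequality would give $\log M\leq4$ for every $M$. As Section \ref{sec:main} shows, the main theorem is unaffected.

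\end{document}
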